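# Sharp Limits on Recovering the Non-Singular Score from the Latent Score under Isometric Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract**

For data on a manifold, the diffusion score is a singular projection term plus a non-singular term. Under an isometric chart, the second term is naturally approximated by the latent score, pushed forward by the Jacobian. We find the worst-case error of this approximation over all compactly supported latent distributions. The charts are isometric embeddings of $\mathbb R^d$ that have an $L$-Lipschitz Jacobian and shrink no distance by more than a factor of two.

At noise level $s$, the root-mean-square error is $\mathcal O(\min\{Ld^{5/4},\sqrt d/s\})$ in every ambient dimension. For large $d$, this order is attained at every $s$, by an example that depends on $s$. If also $sLd\ge C\sqrt{\log d}$, no procedure improves the order with $e^{cK}$ adaptive queries to a latent score that is $e^{-cK}$-accurate everywhere, where $K=\min\{s^2L^2d^2,d/\log^2 d\}$. As $d\to\infty$, these bounds give a threshold at $s\asymp d^{-3/4}/L$. Well below it, one query has error $o(\sqrt d/s)$. Well above it, $e^{\sqrt d}$ queries are no better in the worst case, to leading order, than dropping the non-singular term.

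**Keywords:** diffusion model, score decomposition, latent score, query lower bound

## 1 Introduction

Diffusion models (Ho et al. (2020); Song et al. (2021)) generate samples by following the score of the noised data distribution. When the data lie on a manifold, the score blows up as the noise level $s$ tends to zero. For a linear isometry $\psi$ from a latent space into the ambient space, Chen et al. (2023) give an exact description:

$$\nabla\log p_s(x)=\frac{\psi(z^*)-x}{s^2}+J_\psi(z^*)\,\nabla\log p^{LD}_s(z^*).\tag{1.1}$$

Here $\psi(z^*)$ is the point of the manifold nearest to $x$, and $p_s^{LD}$ is the noised latent density.

Wang (2025, Lemmas 3.1 and 3.2) uses (1.1) as an approximation for curved isometric charts with an $L$-Lipschitz Jacobian. The pointwise bounds stated there contain an unspecified constant $C(d)$ and inverse powers of the latent density. They require the density to vary little at scale $s$, and they require $L\,|x-\psi(z^*)|<1/(4(d-1))$. That paper also asks where the small-time regime should end. We determine how far (1.1) can be pushed in mean square, and whether a more elaborate use of the latent score can do better.

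**Main contributions.** We work with one global, bi-Lipschitz, isometric chart (Assumption 2.1).

1. For every compactly supported latent distribution, (1.1) has root-mean-square error at most $C\min\{Ld^{5/4},\sqrt d/s\}$. No density is needed, and $C$ is absolute.
2. For large $d$ and every $L$ and $s$, we construct an embedding and a distribution that attain this order.
3. For large $d$ and $sLd\ge C\sqrt{\log d}$, the same lower bound holds for every procedure that makes at most $\exp(c\min\{s^2L^2d^2,d/\log^2d\})$ queries to the latent score. The latent score supplied has an exponentially small error, uniformly over points and noise levels.

**Related works.** Lu et al. (2023), Liu et al. (2025) and Li et al. (2025) analyze the singular term. For a fixed smooth positive density, the non-singular term tends to the intrinsic score plus half the mean curvature vector (Liu et al. (2025); Li and Yao (2026)). The curvature part has norm at most $Ld/2$. Zhang et al. (2026) isolate a curvature interaction term, Brosse and Dalalyan (2026) treat boundaries and corners, and Gu et al. (2026) study the effect of encoder curvature on the intrinsic score. Rawal (2026) computes the $s^2$ correction to the tangential denoising target, conditioned on the projection. The quantitative estimates in this literature rely on a regular density. We know of no earlier bound on the error of (1.1) that is uniform over distributions and stays bounded as $s\to0$.

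Gupta et al. (2024), Bruna and Han (2024) and Moitra et al. (2026) show, under complexity assumptions, that quadratic tilts of a diffusion prior can be hard to sample. Our query bound is unconditional, and the tilt produced by curvature has vanishing operator norm. Xun and Price (2026) use the critical window of a random codebook to prove query lower bounds for sampling with scores that are accurate on average. We use that window for a different task, with scores that are accurate everywhere.

Several ideas in the proofs are borrowed. The law of the projection follows Pázman (1990), and rests on the cancellation behind the tube formula of Weyl (1939). Interpolation between a signal and its contraction appears in Aishwarya and Li (2024). Our embedding adapts the low-curvature tori of Gromov (2022). That nearest-neighbor decoding cannot exploit structure in the noise goes back to Lapidoth (1996). The extra factor $d^{1/4}$ arises as in the random polytopes of Nazarov (2003).

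**Outline.** Section 2 gives the setting. Section 3 states the sharp bound for (1.1), and Section 4 the query lower bound. Section 5 discusses limitations. The proofs are in the appendices.

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|Y\|_p=(\mathbb E|Y|^p)^{1/p}$. The standard Gaussian density on $\mathbb R^d$ is $\phi$. Balls are $B(z,r)$ and $B_r=B(0,r)$. The letters $c,C$ denote positive absolute constants, which are fixed when they carry a subscript. The symbol $o(\cdot)$ refers to $d\to\infty$.

## 2 Set-up and assumptions

### 2.1 Forward SDE

For the drift-free process $dX_t=\sigma(t)\,dW_t$, the marginal at time $t$ depends on $t$ only through $s^2=\int_0^t\sigma^2$. We therefore fix $s>0$ and write

$$X=\psi(Z)+sW,\qquad Z\sim\nu,\quad W\sim\mathcal N(0,I_D),$$

with $Z$ and $W$ independent. The density of $X$ is $p_s$. The latent score at noise level $\tau$ is $g(\cdot,\tau)=\nabla\log p_\tau^{LD}$, where $p^{LD}_\tau$ is the density of $\nu*\mathcal N(0,\tau^2I_d)$.

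### 2.2 Data manifold and distribution

**Assumption 2.1.** *The map $\psi:\mathbb R^d\to\mathbb R^D$ is $C^1$, with Jacobian $J$. For all $z,z'$,*
$$J(z)^\top J(z)=I_d,\qquad \|J(z)-J(z')\|\le L|z-z'|,\qquad |\psi(z)-\psi(z')|\ge\tfrac12|z-z'|.$$

**Assumption 2.2.** *The probability measure $\nu$ has compact support.*

The first two conditions on $\psi$ are global forms of those in Wang (2025). We add the third to keep distant parts of the chart apart.

Let $z^*=z^*(x)$ minimize $|x-\psi(z)|$. It exists for every $x$ and is unique for almost every $x$. By Tweedie's formula, the non-singular term is

$$\mathbf n(x):=\nabla\log p_s(x)-\frac{\psi(z^*)-x}{s^2}=\frac{\mathbb E[\psi(Z)\mid X=x]-\psi(z^*)}{s^2}.$$

The mean-square error of (1.1) is

$$\mathcal E:=\mathbb E\,\big|\mathbf n(X)-J(z^*)\,g(z^*,s)\big|^2,\qquad z^*=z^*(X).$$

## 3 Sharp error of the score decomposition

**Theorem 3.1 (Sharp decomposition).** *There are absolute constants $c,C,d_0$ such that the following hold for all $L,s>0$.*

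*(a) Under Assumptions 2.1 and 2.2, for all $d$ and $D$,*
$$\mathcal E\le C\min\{L^2d^{5/2},\,d/s^2\}.$$

*(b) If $d\ge d_0$, there are a smooth $\psi$ satisfying Assumption 2.1 with $D\le Cd^3$, and a finitely supported $\nu$, such that*
$$\mathcal E\ge c\min\{L^2d^{5/2},\,d/s^2\}.$$

The example in (b) depends on $s$. It can be given a smooth density: mollify $\nu$ at a small enough scale and apply Fatou's lemma to $\mathcal E$. We construct it in Section 4.

Part (a) rests on three lemmas. Define the ambient and latent denoisers by

$$\bar m(x)=\mathbb E[Z\mid X=x],\qquad m(z)=z+s^2g(z,s).$$

With $W'\sim\mathcal N(0,I_d)$ independent of $(Z,W)$, their risks are

$$M_{\rm amb}=\mathbb E|Z-\bar m(X)|^2,\qquad M_{\rm lat}=\mathbb E|Z-m(Z+sW')|^2.$$

Assumptions 2.1 and 2.2 are in force in all three lemmas.

**Lemma 3.1.** *We have $\mathcal E\le Cd/s^2$ and $\big|\sqrt{\mathcal E}-s^{-2}\|\bar m(X)-m(z^*)\|_2\big|\le CLd$.*

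Since $\bar m$ is a conditional expectation,

$$\|\bar m(X)-m(z^*)\|_2^2=\mathbb E|Z-m(z^*)|^2-M_{\rm amb}.\tag{3.1}$$

We compare each term on the right with $M_{\rm lat}$.

**Lemma 3.2.** *If $s^2L^2d\le c_0$, then $\mathbb E|Z-m(z^*)|^2\le M_{\rm lat}+Cs^4L^2d^{5/2}$.*

The reason is that $z^*-Z$ is nearly Gaussian, up to a Hellinger error of order $s^2L^2d^{3/2}$.

**Lemma 3.3.** *For every $s$, $|M_{\rm amb}-M_{\rm lat}|\le Cs^4L^2d^{5/2}$.*

At the noise scale, squared chords and squared latent distances differ by at most $Cs^4L^2d^2$. The proof writes the change in risk as a derivative of this difference with respect to the signal-to-noise ratio. Taking that derivative costs a factor $\sqrt d$.

## 4 Further latent queries do not help

Formula (1.1) evaluates the latent score once. We now allow any procedure that knows $\psi$ and $s$, receives $X$, makes adaptive queries to a function $\hat g$, and returns an estimate $\hat{\mathbf n}\in\mathbb R^D$. It may be randomized and has unlimited computation. The function $\hat g$ is fixed before $X$ is drawn. We call it *$\delta$-accurate* if

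$$|\hat g(z,\tau)-g(z,\tau)|\le\frac{\delta s}{s^2+\tau^2}\qquad\text{for all }z\in\mathbb R^d,\ \tau>0.$$

Set
$$K=\min\{s^2L^2d^2,\ d/\log^2d\}.$$

**Theorem 4.1 (Query lower bound).** *Let $d\ge d_0$ and $s^2L^2d^2\ge C_0\log d$. There is a smooth $\psi$ satisfying Assumption 2.1, with $D\le Cd^3$, that has the following property. For every procedure making at most $e^{cK}$ queries, there are a finitely supported $\nu$ and an $e^{-cK}$-accurate $\hat g$ with*
$$\mathbb E|\hat{\mathbf n}-\mathbf n(X)|^2\ge c\min\{L^2d^{5/2},\,d/s^2\}.$$
*If $d\to\infty$ and $sLd^{3/4}\to\infty$, the right side can be replaced by $(1-o(1))d/s^2$. For the same $\psi$, every compactly supported $\nu$ satisfies $\mathbb E|\mathbf n(X)|^2\le(1+o(1))d/s^2$.*

Since $L^2d^{5/2}=(sLd^{3/4})^2\,d/s^2$, Theorems 3.1(a) and 4.1 give the following.

**Corollary 4.1 (Threshold).** *Let $d\to\infty$, under Assumptions 2.1 and 2.2.*

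1. *If $sLd^{3/4}\to0$, one query to a $1$-accurate latent score gives mean-square error $o(d/s^2)$, uniformly in $\psi$ and $\nu$.*
2. *If $sLd^{3/4}\to\infty$, there is a $\psi$ for which every procedure making $e^{\sqrt d}$ queries of accuracy $e^{-\sqrt d}$ has worst-case mean-square error at least $(1-o(1))d/s^2$. The estimate $\hat{\mathbf n}=0$ has error at most $(1+o(1))d/s^2$.*

We describe the construction in units where $s=1$. Put $k=\sqrt K/d\le L$. Let $\mathcal F$ be a list of $\mathcal O(d^3)$ vectors in $\{\pm1\}^d$ with six-wise independent uniform coordinates (Lemma C.4). Define

$$\psi(z)=\Big(\tfrac{\sqrt3}{2}\,z,\ \ \tfrac{1}{2k\sqrt{|\mathcal F|}}\big(e^{ik\langle\omega,z\rangle}\big)_{\omega\in\mathcal F}\Big)\in\mathbb R^d\times\mathbb C^{\mathcal F}.\tag{4.1}$$

Let $V_x(z)=\frac12|x-\psi(z)|^2$, and let $q_x(u)$ be the probability density proportional to $e^{-V_x(z^*+u)}$. Call $x$ *good* if $\nabla^2V_x\succeq\frac14I$ everywhere and some symmetric matrix $A$ satisfies

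$$\|A\|\le\tfrac1{10},\qquad \tfrac K5\le\|A\|_F^2\le\tfrac K3,\qquad|\operatorname{tr}A|\le\sqrt{K\log d},\tag{4.2}$$

$$\|\nabla^2V_x(z^*+u)-(I-A)\|\le C_1k^2\sqrt{\log d}\,(d+|u|^2)\quad\text{for all }u.\tag{4.3}$$

The admissible matrices form a compact set. We fix a measurable choice $A=A(x)$ and put $\gamma_x=\mathcal N(0,(I-A)^{-1})$.

**Lemma 4.1.** *The map (4.1) satisfies Assumption 2.1 with $k$ in place of $L$. Uniformly in $0<K\le d/\log^2d$ and in $z$, we have $\mathbb P(X\text{ is good}\mid Z=z)=1-o(1)$. For good $x$,*
$$\mathbb E_{q_x}|u|^2\le4d,\qquad \mathrm{KL}(q_x\|\gamma_x)\le CK^2\log d/d=o(K).$$

This lemma explains the exponent. Curvature makes the effective latent noise slightly anisotropic, and knowing $A$ is worth about $K$ nats. For a random code at capacity, the log-likelihood of the true codeword fluctuates by $\sqrt d$. The extra nats therefore decide whether the codeword is identified with probability about $K/\sqrt d$. When they do, the score changes by $\sqrt d$, which gives a mean-square error of $K\sqrt d=L^2d^{5/2}$. Appendix B makes this rigorous.

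## 5 Discussion

Under Assumptions 2.1 and 2.2, the density can be removed entirely from the mean-square analysis of (1.1). The price is that the curvature error grows from order $Ld$ to order $Ld^{5/4}$. In the worst case, the latent score stops being useful at $s\asymp d^{-3/4}/L$. This is well before the latent noise, of size $s\sqrt d$, reaches the radius of curvature $1/L$.

The threshold concerns approximations built from the latent score. It does not restrict a network trained on ambient targets, and it does not settle the finite-sample choice of a cutoff time.

The hard distributions have exponentially many atoms and use ambient dimension of order $d^3$. Theorem 4.1 needs a positive oracle error, and we have not shown that its query exponent is optimal. Intrinsically curved manifolds and low codimension remain open.

## A Proofs of the upper bound

In all proofs we take $s=1$. Replacing $\psi(z)$ by $\psi(sz)/s$ and $Z$ by $Z/s$ turns $L$ into $sL$ and multiplies all scores by $s$. We write $u=Z-z^*$. The map $\psi$ is $1$-Lipschitz, and

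$$|\psi(z')-\psi(z)-J(z)(z'-z)|\le\tfrac L2|z'-z|^2.\tag{A.1}$$

### A.1 Preliminary estimates

**Lemma A.1.** *For $t\ge32\sqrt d$, $\mathbb P(|u|\ge t\mid Z)\le Ce^{-ct^2}$. In particular, $\mathbb E[|u|^8\mid Z]\le Cd^4$. The constants do not depend on $L$.*

*Proof.* The inequality $|X-\psi(z^*)|\le|W|$ gives
$$\langle W,\psi(z^*)-\psi(Z)\rangle\ge\tfrac12|\psi(z^*)-\psi(Z)|^2\ge|u|^2/8.$$
Condition on $Z$, and let $F_t=\sup_{|z-Z|\le2t}\langle W,\psi(z)-\psi(Z)\rangle$. The Sudakov–Fernique inequality gives $\mathbb EF_t\le2t\sqrt d\le t^2/16$. Also, $F_t$ is $2t$-Lipschitz in $W$. Hence
$$\mathbb P(t\le|u|\le2t)\le\mathbb P(F_t\ge t^2/8)\le e^{-t^2/2048}.$$
Sum over $t,2t,4t,\dots$ ∎

**Lemma A.2.** *There is a function $R\ge0$ with $\|R(Z)\|_2\le Cd$ such that $|m(y)-z|^2\le12|y-z|^2+R(z)$ for all $y,z$.*

*Proof.* The point $m(y)$ is the mean of the law proportional to $e^{-|z'-y|^2/2}\nu(dz')$. We have
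$$\tfrac12|z'-z|^2-|y-z|^2\le|z'-y|^2\le2|z'-z|^2+2|y-z|^2.$$
Jensen's inequality therefore gives
$$e^{|m(y)-z|^2/8}\le e^{3|y-z|^2/2}\,\Theta(z),\qquad\Theta(z)=\frac{\int e^{-|z'-z|^2/8}\,\nu(dz')}{\int e^{-|z'-z|^2}\,\nu(dz')}\ge1.$$
Tile $\mathbb R^d$ by unit cubes $I$. For $z\in I$, the denominator is at least $e^{-d}\nu(I)$. Thus
$$\mathbb E\,\Theta(Z)\le e^d\int\sum_I\sup_{z\in I}e^{-|z'-z|^2/8}\,\nu(dz')\le C^d,$$
because the sum factors over coordinates. Take $R=8\log\Theta$. Markov's inequality gives $\mathbb P(R(Z)>Cd+8t)\le e^{-t}$. ∎

**Lemma A.3.** *Condition on $Z$ and move the latent origin there. Put $T(z)=J(z)^\top(\psi(z)-\psi(0))$ and $\Omega=B_{1/(2L)}$. Then*
$$\|DT(z)-I\|\le L^2|z|^2/2\ \text{ a.e.},\qquad|T(z)-z|\le L^2|z|^3/6.\tag{A.2}$$
*If $L^2d\le c_0$, the law of $z^*$ on $\Omega$ has density at most $(1+Ce^{-c/L^2})\tilde\rho$, where $\tilde\rho=\mathbf 1_\Omega\,\phi(T)\det DT$.*

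By (A.2), $T-\mathrm{id}$ is $\frac18$-Lipschitz on $\Omega$. So $T$ is injective there, and it maps $\tilde\rho$ to the restriction of $\phi$ to $T(\Omega)$.

*Proof.* The second derivatives $\psi_{ij}=\psi_{ji}$ exist almost everywhere. Differentiating $J^\top J=I$ and permuting indices shows that $\langle\psi_{ij},\psi_l\rangle=0$. The identity
$$\langle\psi_{ij},\psi_{ln}\rangle-\langle\psi_{in},\psi_{lj}\rangle=\partial_n\langle\psi_{ij},\psi_l\rangle-\partial_j\langle\psi_{in},\psi_l\rangle$$
holds for smooth maps. By mollification it holds for $\psi$ in distributions. This gives the Gauss equation
$$\langle\psi_{ij},\psi_{ln}\rangle=\langle\psi_{in},\psi_{lj}\rangle\quad\text{a.e.}\tag{A.3}$$

The matrix $DT-I$ is symmetric, with entries $\langle\psi_{ij}(z),\psi(z)-\psi(0)\rangle$. Since $\psi_{ij}(z)$ is normal, we may subtract $J(z)z$ from the second argument. Then (A.1) gives the first bound in (A.2), and integration gives the second.

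On $\Omega$ we have $\|J(z)-J(0)\|\le\frac12$. Projecting a normal basis at $0$ and orthonormalizing therefore gives a Lipschitz orthonormal normal frame $F(z)$. Every $x$ with $z^*(x)=z\in\Omega$ has the form $\psi(z)+F(z)w$. This parametrization has Jacobian $|\det(I-\langle F(z)w,D^2\psi(z)\rangle)|$.

The tangential coordinates of $x-\psi(0)$ are $T(z)$, and its normal coordinates are $w+F(z)^\top(\psi(z)-\psi(0))$. Apply the area formula and integrate over the normal coordinates. The density of $z^*$ is then at most
$$\phi(T(z))\;\mathbb E\,|\det(DT(z)-G)|,\qquad G=\langle W,D^2\psi(z)\rangle.$$

By (A.3), $\mathbb E[G_{ij}G_{ln}]$ is symmetric in $(j,n)$. The second derivative of the determinant in the entries $(i,j)$ and $(l,n)$ is antisymmetric in $(j,n)$. Gaussian integration by parts gives $\frac{d}{dt}\mathbb E\det(DT-\sqrt t\,G)=0$. Hence $\mathbb E\det(DT-G)=\det DT$.

The determinant is positive when $\|G\|<\frac12$. A $\frac14$-net of the sphere gives $\mathbb P(\|G\|\ge t)\le2\cdot9^de^{-t^2/(8L^2)}$. It follows that
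$$\mathbb E|\det(DT-G)|\le\det DT+2\,\mathbb E\big[(2+\|G\|)^d;\|G\|\ge\tfrac12\big]\le\det DT+C^de^{-c/L^2}.$$
Finally, $\det DT\ge2^{-d}$ on $\Omega$. The factors exponential in $d$ are absorbed when $c_0$ is small. ∎

### A.2 Proofs of the three lemmas

*Proof of Lemma 3.1.* Jensen's inequality and Lemma A.1 give $\mathbb E|\mathbf n|^2\le\mathbb E|u|^2\le Cd$. Lemmas A.1 and A.2 give $\mathbb E|m(z^*)-z^*|^2\le Cd$. So $\mathcal E\le Cd$. Next,
$$\mathbf n-J(z^*)g(z^*,1)=J(z^*)\big(\bar m(X)-m(z^*)\big)+\mathbb E\big[\psi(Z)-\psi(z^*)-J(z^*)u\mid X\big].$$
The map $J(z^*)$ preserves norms. By (A.1) and Lemma A.1, the last term has $L^2$ norm at most $CLd$. ∎

*Proof of Lemma 3.2.* Use the notation of Lemma A.3. Put $h=T-\mathrm{id}$ and $\chi=\operatorname{div}h-\langle z,h\rangle$. Integration by parts gives $\int\chi\,\phi=0$. On $\Omega$,
$$\log\frac{\tilde\rho}{\phi}=-\langle z,h\rangle-\frac{|h|^2}2+\log\det(I+Dh)\ge\chi-\frac{|h|^2}2-\|Dh\|_F^2.$$
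Using $\int\tilde\rho\le1$ and $\sqrt t\ge1+\frac12\log t$, we obtain
$$\int(\sqrt{\tilde\rho}-\sqrt\phi)^2\le\int_{\Omega^c}(2+|\chi|)\,\phi+\int\Big(\frac{|h|^2}2+\|Dh\|_F^2\Big)\phi\le CL^4d^3.$$
The last step uses (A.2). The first integral is at most $C(1+L^2d^2)e^{-c/L^2}\le CL^4$, because $L^2d\le c_0$.

Let $f(z)=|m(z)-Z|^2$. By Lemma A.2, $f(z)\le12|z|^2+R(Z)$. Since $|z|\le2|T(z)|$ on $\Omega$, we have $\int f^2(\tilde\rho+\phi)\le C(d+R(Z))^2$. The Cauchy–Schwarz inequality gives
$$\int f\tilde\rho\le\int f\phi+CL^2d^{3/2}\,(d+R(Z)).$$
To pass from $\int f\tilde\rho$ to $\mathbb E[f(z^*)\mid Z]$, we include the factor in Lemma A.3 and the event $z^*\notin\Omega$. By Lemma A.1, these add at most $C(d+R(Z))e^{-c/L^2}\le CL^2(d+R(Z))$. Now average over $Z$. ∎

*Proof of Lemma 3.3.* Let $\Delta(z,z')=|z-z'|^2-|\psi(z)-\psi(z')|^2$. Let $v(t)$ be the unit velocity of the image of the segment $[z,z']$. It is $L$-Lipschitz, so
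$$0\le\Delta(z,z')=\tfrac12\iint|v(t)-v(t')|^2\,dt\,dt'\le L^2|z-z'|^4/12.\tag{A.4}$$

For $a,b\ge0$, consider the observation
$$O=(O_1,O_2)=(\sqrt a\,Z+W',\ \sqrt b\,\psi(Z)+W).$$
Let $M(a,b)$ and $M_\psi(a,b)$ be the minimum mean-square errors for $Z$ and $\psi(Z)$. Because $Z$ is bounded, these functions and the mutual information $I(Z;O)$ are continuous, and smooth for $a,b>0$.

By Lemma C.3, $\partial_aI=M/2$ and $\partial_bI=M_\psi/2$. Therefore $\partial_bM=\partial_aM_\psi$. Let $Z'$ be a conditionally independent copy of $Z$ given $O$. Then $M-M_\psi=\frac12\mathbb E\Delta(Z,Z')$, and so
$$\frac d{d\theta}M(1-\theta,\theta)=-\tfrac12\,\partial_a\mathbb E\Delta(Z,Z')\Big|_{(a,b)=(1-\theta,\theta)}.\tag{A.5}$$

Let $\hat z=z^*(O_2/\sqrt b)$. Lemma A.1, rescaled, gives $\|Z-\hat z\|_8\le C\sqrt{d/b}$. We may replace $O_1$ by $Y=\sqrt a\,(Z-\hat z)+W'$ without changing the posterior. Put $f_a(y|z)=\phi(y-\sqrt a(z-\hat z))$. Given $O_2$, the triple $(Z,Z',Y)$ has law
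$$\frac{f_a(y|z)\,f_a(y|z')}{\int f_a(y|z'')\,\nu(dz''|O_2)}\;\nu(dz|O_2)\,\nu(dz'|O_2)\,dy.$$
Its logarithmic derivative in $a$ is $\xi(Z)+\xi(Z')-\mathbb E[\xi(Z)\mid O]$, where $\xi(z)=\partial_a\log f_a(Y|z)$. We have $\xi(Z)=\langle Z-\hat z,W'\rangle/(2\sqrt a)$, and $W'$ is independent of $Z-\hat z$. The pairs $(Z',O)$ and $(Z,O)$ have the same law. Hence
$$|\partial_a\mathbb E\Delta(Z,Z')|\le3\,\|\Delta(Z,Z')\|_2\,\|\xi(Z)\|_2\le C\,\|\Delta(Z,Z')\|_2\sqrt{\frac d{ab}}.$$

When $a+b=1$, one of $O_1/\sqrt a$ and $\hat z$ is within $C\sqrt d$ of $Z$ in $L^8$. It is equally close to $Z'$. So (A.4) gives $\|\Delta(Z,Z')\|_2\le CL^2d^2$. Integrate (A.5), using $\int_0^1(\theta(1-\theta))^{-1/2}d\theta=\pi$. ∎

*Proof of Theorem 3.1(a).* If $L^2d\le c_0$, combine (3.1) with the three lemmas. Otherwise $L^2d^{5/2}\ge c_0d$, and the first bound of Lemma 3.1 suffices. ∎

## B Proofs of the lower bounds

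Throughout this appendix, $d$ is large and $\psi$ is the map (4.1). Note that $k^2d\le1/\log^2d$.

### B.1 The embedding

*Proof of Lemma 4.1.* Write $\operatorname{avg}$ for the average over $\omega\in\mathcal F$. Then $J^\top J=\frac34I+\frac14\operatorname{avg}\omega\omega^\top=I$. For unit vectors $a_i$ and $j=2,3$, Hölder's inequality and six-wise independence give
$$|D^j\psi(z)[a_1,\dots,a_j]|^2=\tfrac14k^{2j-2}\operatorname{avg}\prod_i\langle\omega,a_i\rangle^2\le\tfrac14(2j-1)!!\,k^{2j-2}.$$
So $J$ is $k$-Lipschitz. The linear block gives the lower bound on distances.

Every translation of $z$ extends to a Euclidean motion of the ambient space that preserves the manifold. These motions preserve goodness, and they show that the law of $u$ given $Z$ does not depend on $Z$. We may thus take $Z=0$. Then
$$\nabla^2V_X(z)=H(z)-G(z),$$
where
$$H(z)=\tfrac34I+\tfrac14\operatorname{avg}\big[\omega\omega^\top\cos(k\langle\omega,z\rangle)\big],\qquad G(z)=\langle W,D^2\psi(z)\rangle.$$
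We have $H\succeq\frac12I$. The bound $1-\cos t\le t^2/2$ gives $\|H(z)-I\|\le k^2|z|^2$.

For $j=2,3$, consider the Gaussian process $k^{1-j}\langle W,D^j\psi(z)[a_1,\dots,a_j]\rangle$. By periodicity it is indexed by $kz\in[0,2\pi]^d$ and the unit vectors $a_i$. It has bounded variance and is $C\sqrt d$-Lipschitz in $L^2$. Its covering numbers at scale $\varepsilon\le C$ are therefore at most $(Cd/\varepsilon)^{4d}$. By Dudley's inequality and Gaussian concentration, with probability $1-o(1)$,
$$\sup_z\|G(z)\|\le Ck\sqrt{d\log d}=o(1),\qquad\|G(z)-G(0)\|\le Ck^2\sqrt{d\log d}\,|z|\ \text{ for all }z.$$
Also $|z^*|\le32\sqrt d$ with probability $1-o(1)$, by Lemma A.1. Taking $A=G(0)$, we obtain $\nabla^2V_X\succeq\frac14I$, the first part of (4.2), and (4.3).

The entries of $G(0)$ above the diagonal are independent $\mathcal N(0,k^2/4)$ variables, by four-wise independence. Its diagonal entries all equal a single $\mathcal N(0,k^2/4)$ variable. So $\|G(0)\|_F^2/K\to\frac14$ in probability, and $\operatorname{tr}G(0)\sim\mathcal N(0,K/4)$. This gives the rest of (4.2).

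Now let $x$ be good. Since $\nabla V_x(z^*)=0$, we have $\langle u,\nabla V_x(z^*+u)\rangle\ge|u|^2/4$. Integration by parts gives $\mathbb E_{q_x}|u|^{p+2}\le4(d+p)\,\mathbb E_{q_x}|u|^p$ for $p\ge0$. Integrating (4.3) gives
$$|\nabla\log(q_x/\gamma_x)(u)|\le C_1k^2\sqrt{\log d}\,(d+|u|^2)\,|u|.\tag{B.1}$$
By Lemma C.1, $\mathrm{KL}(q_x\|\gamma_x)\le Ck^4d^3\log d=CK^2\log d/d$. ∎

### B.2 The latent distribution

Let $\mathcal B=[0,d^2]^d$, a cube of diameter $d^{5/2}$. Draw $Z_1,\dots,Z_N$ independently and uniformly from $\mathcal B$, and let $\nu$ be uniform on these points. We will choose $N$ through the intensity $\lambda=(N-1)/\operatorname{vol}\mathcal B$.

It suffices to bound the errors on average over the points. From now on, probabilities include this randomness, while $\mathbf n,\bar m,m,g$ are computed from the realized $\nu$. By symmetry we take $Z=Z_1$. Then $Z_2,\dots,Z_N$ are independent of $(Z,X)$.

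Call $x$ *regular* if it is good and $B(z^*,10\sqrt d)\subset\mathcal B$. By Lemmas 4.1 and A.1, $X$ is regular with probability $1-o(1)$. Given $X=x$, the law of $u$ is $q_x$ conditioned on $z^*+u\in\mathcal B$. Since $\mathbb E_{q_x}|u|^2\le4d$, for regular $x$,

$$\text{this conditional density is at most }2q_x,\text{ and at least }q_x\text{ on }B_{10\sqrt d}.\tag{B.2}$$

Under the prior $\nu$, the posterior weight of $Z_1$ given $X$ is

$$w=\frac{q_X(u)}{q_X(u)+S},\qquad S=\sum_{j\ge2}q_X(Z_j-z^*),\qquad\mathbb E[S\mid Z,X]\le\lambda.\tag{B.3}$$

### B.3 Proof of Theorem 4.1

Here $K\ge C_0\log d$. We take $C_0\ge6400$, so that $|\operatorname{tr}A|\le K/80$.

**① The posterior lies in a thin set.** For good $x$, let $U_x=\{u:u^\top Au\ge K/10\}$. Under $\gamma_x$, the form $u^\top Au$ has mean
$$\operatorname{tr}A+\operatorname{tr}\big(A^2(I-A)^{-1}\big)\ge K/6.$$
Lemma C.2 gives $\gamma_x(U_x^c)\le2e^{-cK}$. Lemmas 4.1 and C.1 then give $q_x(U_x^c)=o(1)$.

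If $r^2\le2d$, a uniform point of $B_r$ has the form $\rho\,\xi/|\xi|$, with $\xi$ standard Gaussian and $\rho^2\le2d$. It can lie in $U_x$ only if $|\xi|^2\le d/2$ or $\xi^\top A\xi\ge K/40$. By Lemma C.2,
$$\operatorname{vol}(U_x\cap B_r)\le e^{-c_1K}\operatorname{vol}B_r,\tag{B.4}$$
where $c_1$ does not depend on $C_0$. Put $\Gamma=c_1K/4$, and enlarge $C_0$ so that $\Gamma\ge128\log d$.

**② Choice of the radius and the intensity.** We apply Lemma A.3 with $k$ in place of $L$. The function $|T^{-1}|$ is $\frac87$-Lipschitz on $T(\Omega)$, and extends to $\mathbb R^d$ with the same constant. Gaussian concentration and Lemmas A.1 and A.3 give a number $r_*$ with
$$\mathbb P\big(\big||u|-r_*\big|>t\big)\le3e^{-t^2/4}+o(1)\qquad(t>0).$$
Those lemmas and (A.2) also show that $|u|/\sqrt d\to1$ in probability. So $r_*=(1+o(1))\sqrt d$. With the moment bound in Lemma A.1, we get $\mathbb E|u|^2=(1+o(1))d$. This proves the last sentence of the theorem, because $\mathbb E|\mathbf n|^2\le\mathbb E|u|^2$ for every $\nu$.

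Consider the event
$$\mathcal A=\{X\text{ is regular},\ u\in U_X,\ r^2-\Gamma\le|u|^2\le r^2\}.$$
With probability at least $\frac12$, its first two conditions hold and $|u|^2$ is within $C\sqrt d$ of $r_*^2$. By the pigeonhole principle, some $r=(1+o(1))\sqrt d$ satisfies
$$\mathbb P(\mathcal A)\ge c\min\{1,K/\sqrt d\}.\tag{B.5}$$
If $K/\sqrt d\to\infty$, we center the window at $r_*^2$ and get $\mathbb P(\mathcal A)\to1$.

Choose $N$ so that $e^{3\Gamma}\le\lambda\operatorname{vol}B_r\le2e^{3\Gamma}$. Put $r_1^2=r^2-2\Gamma$ and $r_2^2=r^2-3\Gamma$.

**③ On $\mathcal A$, the ambient score identifies $Z$.** By (B.2), (B.3) and (B.4),
$$\mathbb E[1-w;\mathcal A]\le\mathbb E[\lambda/q_X(u);\mathcal A]\le2\lambda\sup_{x\text{ good}}\operatorname{vol}(U_x\cap B_r)\le4e^{-\Gamma}.$$
So on $\mathcal A$, outside probability $4d^{5/2}e^{-\Gamma}$,
$$|\mathbf n(X)-(\psi(Z)-\psi(z^*))|\le(1-w)\,d^{5/2}\le1.\tag{B.6}$$

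**④ No point near $Z$ can be guessed.** Let $y$ be a random point that is conditionally independent of $Z$ given $X$. Write $y=z^*+a$. On $\mathcal A$, the inequality $|Z-y|\le r_1$ forces $a\ne0$ and
$$2\langle u,a\rangle\ge\Gamma+|a|^2\ge2\sqrt\Gamma\,|a|.$$
By Lemmas 4.1 and C.1, $|\mathbb E_{q_x}u|=o(\sqrt K)\le\sqrt\Gamma/2$. Concentration for $q_x$ (Lemma C.1 with $\alpha=\frac14$) and (B.2) give
$$\mathbb P(\mathcal A,\ |Z-y|\le r_1)\le2e^{-\Gamma/32}.\tag{B.7}$$

**⑤ Away from $Z$, the latent score barely depends on $Z$.** Since $\Gamma=o(d)$, we have $\lambda\operatorname{vol}B_{r_2}\ge e^\Gamma$. Take a $1/d$-net of $\mathcal B$ with at most $e^{Cd\log d}$ points. Let $\mathcal H$ be the event that every ball of radius $r_2$ that is centered on the net and contained in $\mathcal B$ holds at least $e^\Gamma/2$ of $Z_2,\dots,Z_N$. Chernoff's bound gives $\mathbb P(\mathcal H^c)\le e^{Cd\log d}\exp(-e^\Gamma/8)\le e^{-d}$.

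Work on $\mathcal A\cap\mathcal H$, and let $|y-Z|>r_1$. Let $y'$ be the point of the segment $[Z,y]$ at distance $r_1$ from $Z$. The ball $B(y',r_2+1/d)$ lies in $\mathcal B$ and contains one of the net balls. Since $r_1-r_2\ge\Gamma/(3\sqrt d)$, each of its points $z$ satisfies $|z-y|\le|Z-y|-2/\sqrt d$. Hence $|z-y|^2\le|Z-y|^2-1$.

At the query $(y,\tau)$, the latent posterior weight of $Z$ is therefore at most $2e^{-\Gamma}e^{-1/(2\tau^2)}$. Let $g^-$ be the latent score of the uniform law on $Z_2,\dots,Z_N$. By Tweedie's formula, for every $\tau>0$,
$$(1+\tau^2)\,|g(y,\tau)-g^-(y,\tau)|\le2d^{5/2}e^{-\Gamma}(1+\tau^{-2})e^{-1/(2\tau^2)}\le4d^{5/2}e^{-\Gamma}.\tag{B.8}$$

**⑥ The oracle.** Put $\delta=e^{-\Gamma/64}$. As the latent law ranges over all laws on $\mathcal B$, the functions $(1+\tau^2)g(y,\tau)$ are equicontinuous on compact subsets of $\mathbb R^d\times(0,\infty)$. Partition that space into countably many Borel cells, on each of which all these functions oscillate by at most $\delta/2$. Fix a representative $(y_i,\tau_i)$ of each cell. On cell $i$, define
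$$(1+\tau^2)\,\hat g(y,\tau)=(1+\tau_i^2)\,g(y_i,\tau_i)+\zeta_i.$$
The $\zeta_i$ are independent and uniform on the centered cube of side $\delta/\sqrt d$. Every realization of $\hat g$ is $\delta$-accurate. Shifting $\zeta_i$ by a vector $v$ changes its law by at most $d|v|/\delta$ in total variation.

**⑦ Comparison of two runs.** Take a procedure with at most $Q\le e^{\Gamma/64}$ queries. Its *real run* uses $\hat g$. Its *reference run* uses the same construction with $g^-$ in place of $g$. The whole reference run is conditionally independent of $Z$ given $X$.

Given $X$ and all the points, couple the two runs. Use the same internal randomness, and couple the answers maximally at each newly visited cell. By (B.7) and (B.8),
$$\mathbb P(\mathcal A\cap\mathcal H,\ \text{the runs differ})\le2Qe^{-\Gamma/32}+4Qd^{7/2}e^{-\Gamma}/\delta=\mathcal O(d^{-2}).$$
The first term covers visits to cells with $|y_i-Z|\le r_1$. The second covers coupling failures at the other cells.

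Apply (B.7) once more, to $y=z^*+J(z^*)^\top\hat{\mathbf n}$ with $\hat{\mathbf n}$ the reference output. On $\mathcal A$, (A.2) gives
$$|J(z^*)^\top(\psi(Z)-\psi(z^*))-u|\le k^2r^3/6=o(\sqrt d).$$
Combine this with (B.6). On $\mathcal A$, outside probability $\mathcal O(d^{-2})$, the real output satisfies
$$|\hat{\mathbf n}-\mathbf n(X)|\ge|y-Z|-o(\sqrt d)\ge(1-o(1))\sqrt d.$$

The mean-square error, averaged over $\nu$ and $\hat g$, is thus at least $(1-o(1))\,\mathbb P(\mathcal A)\,d$. Some realization has at least this error. By (B.5), it is at least $c\min\{d,K\sqrt d\}=c\min\{d,L^2d^{5/2}\}$. If $Ld^{3/4}\to\infty$, then $K/\sqrt d\to\infty$ and $\mathbb P(\mathcal A)\to1$. ∎

### B.4 Proof of Theorem 3.1(b)

If $L^2d^2\ge C_0\log d$, apply Theorem 4.1 to the one-query estimate $J(z^*)\hat g(z^*,1)$. It is within $1$ of $J(z^*)g(z^*,1)$, and the lower bound tends to infinity with $d$. This proves the claim in that range.

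Now let $K=L^2d^2<C_0\log d$. By Lemma 3.1, it is enough to show that
$$\mathbb E|\bar m(X)-m(z^*)|^2\ge cK\sqrt d.\tag{B.9}$$
Let $\lambda_0=(2\pi e)^{-d/2}$, the value of $\phi$ at radius $\sqrt d$. Choose $N$ so that $\lambda_0\le\lambda\le2\lambda_0$. Condition on a regular $X=x$, and write $q=q_x$ and $\gamma=\gamma_x$.

**① Fixing the other points.** Let $S'=\sum_{j\ge2}\phi(Z_j-z^*)$. Both $S$ and $S'$ have mean at most $\lambda$. The terms of $S'$ with $|Z_j-z^*|\ge\sqrt d$ are independent, are each at most $\lambda$, and have total mean at least $\lambda/4$. The Paley–Zygmund inequality gives $\mathbb P(S'\ge\lambda/8)\ge1/20$. By Markov's inequality, with probability at least $0.03$,
$$\lambda/8\le S'\le100\lambda,\qquad S\le100\lambda.$$
Fix such points $Z_2,\dots,Z_N$. Then $\beta:=\log(S'/S)\ge-\log800$.

Put $\Lambda=\log(q/\phi)$, $\ell=\log(\phi(u)/S')$ and $\varsigma(t)=1/(1+e^{-t})$. The weights of $Z_1$ in $\bar m(x)$ and $m(z^*)$ are
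$$w=\varsigma(\ell+\Lambda(u)+\beta),\qquad w'=\varsigma(\ell).$$
We have $\bar m(x)-z^*=wu+(1-w)b$ and $m(z^*)-z^*=w'u+(1-w')b'$, where $b,b'$ do not depend on $u$. Let $P$ be the orthogonal projection onto $\{b,b'\}^\perp$. Then
$$|\bar m(x)-m(z^*)|\ge|w-w'|\,|Pu|.\tag{B.10}$$

**② Choosing directions.** Put $\eta=\sqrt K+K$. Under $\gamma$, the quadratic polynomial $\log(\gamma/\phi)+\beta$ has variance at least $cK$ and mean at least $cK-\log800$, by (4.2). Its $L^2(\gamma)$ norm is therefore at least $c\eta$. By Lemma C.2, its absolute value is at least $3c_2\eta$ with $\gamma$-probability at least $1/144$.

By Lemmas 4.1 and C.1,
$$\int(\sqrt q-\sqrt\gamma)^2\le CK^2\log d/d=o(\min\{K,1\}).$$
So $q$ and $\gamma$ are $o(1)$ apart in total variation. Markov's inequality, applied to $(\sqrt{q/\gamma}-1)^2$, also gives $|\log(q/\gamma)|\le c_2\eta$ with $\gamma$-probability $1-o(1)$.

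Under $\gamma$, we have $|u^\top Au|\le C\sqrt{K\log d}$ and $|Pu|\ge|u|/2$ with probability $1-o(1)$. For a large constant $C_2$, we have $||u|-\sqrt d|\le C_2$ with probability at least $1-1/500$. Hence a set of $q$-measure at least $1/300$ consists of points with
$$|\Lambda(u)+\beta|\ge2c_2\eta,\quad|u^\top Au|\le C\sqrt{K\log d},\quad|Pu|\ge|u|/2,\quad\big||u|-\sqrt d\big|\le C_2.$$

**③ Integrating along rays.** Through each such point, take the segment $\{\rho\theta:|\rho-\sqrt d|\le C_2\}$, where $\theta=u/|u|$. On this segment, (B.1) gives
$$|\partial_\rho\Lambda(\rho\theta)|\le\rho\,|\theta^\top A\theta|+Ck^2d^{3/2}\sqrt{\log d}=o(\min\{\sqrt K,1\}).$$
So along the whole segment, $\Lambda+\beta$ has constant sign and absolute value at least $c_2\eta$.

Under $q$, the conditional density of $\rho$ on the segment is proportional to $\rho^{d-1}e^{-\rho^2/2+\Lambda}$. It is therefore bounded below by a constant. Since $\ell=(d-\rho^2)/2+\log(\lambda_0/S')$, the conditional density of $\ell$ is at least $c/\sqrt d$ on $[-d^{1/4},d^{1/4}]$. The conditional mean of $(w-w')^2$ is at least
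$$\frac c{\sqrt d}\int_{-d^{1/4}}^{d^{1/4}}\big(\varsigma(\ell\pm c_2\eta)-\varsigma(\ell)\big)^2d\ell\ge\frac c{\sqrt d}\min\{\eta^2,\eta\}\ge\frac{cK}{\sqrt d}.$$

The union of these segments has $q$-measure at least $1/300$, and $|Pu|^2\ge d/5$ on it. Now (B.2) and (B.10) give (B.9). ∎

## C Useful lemmas

The following facts are standard. For the Sudakov–Fernique, Dudley and Chernoff inequalities, see Vershynin (2018).

**Lemma C.1** (Bakry et al. (2014))**.** *Let $\mu\propto e^{-V}$ with $\nabla^2V\succeq\alpha I$, where $\alpha>0$, and let $q$ be a smooth positive density. Then*
$$\mathrm{KL}(q\|\mu)\le\tfrac1{2\alpha}\mathbb E_q|\nabla\log(q/\mu)|^2,\qquad|\mathbb E_qu-\mathbb E_\mu u|^2\le\tfrac2\alpha\mathrm{KL}(q\|\mu).$$
*For $1$-Lipschitz $f$ and $t>0$, $\mu(f-\mathbb E_\mu f\ge t)\le e^{-\alpha t^2/2}$. For any two densities and any event $E$,*
$$\int(\sqrt q-\sqrt\mu)^2\le\mathrm{KL}(q\|\mu),\qquad q(E)\log\frac1{\mu(E)}\le\mathrm{KL}(q\|\mu)+\log2.$$

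**Lemma C.2** (Vershynin (2018); Janson (1997))**.** *Let $\xi$ be standard Gaussian. For symmetric $B$ and $t>0$,*
$$\mathbb P(|\xi^\top B\xi-\operatorname{tr}B|\ge t)\le2\exp\big(-c\min\{t^2/\|B\|_F^2,\ t/\|B\|\}\big).$$
*Every polynomial $f$ of degree at most two in $\xi$ satisfies $\|f\|_4\le3\|f\|_2$. By the Paley–Zygmund inequality, $\mathbb P(|f|\ge\|f\|_2/2)\ge1/144$.*

**Lemma C.3** (Guo et al. (2005))**.** *Let $Y$ be a bounded random vector, and let $\xi$ be standard Gaussian and independent of $Y$ and of side information $O$. Then*
$$\frac d{da}I(Y;\sqrt a\,Y+\xi\mid O)=\tfrac12\,\mathbb E\big|Y-\mathbb E[Y\mid\sqrt a\,Y+\xi,\,O]\big|^2.$$

**Lemma C.4** (Alon et al. (1986))**.** *There is a list of at most $Cd^3$ vectors in $\{\pm1\}^d$ such that any six coordinates of a uniformly chosen member are independent uniform signs.*
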